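# A Short Proof of the Square Root Law for Covert Bit Insertion in Packets of I.I.D. Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert transmitter Alice appends bits to packets passing over a network link, while a warden Willie watches the packet sizes. Soltani, Goeckel, Towsley, and Houmansadr gave the limit of this technique for independent and identically distributed (i.i.d.) sizes with finite variance and at least two possible values: on the order of $\sqrt n$ bits can be hidden in $n$ packets, and $\omega(\sqrt n)$ bits cannot. We give a simpler proof. Altering one packet at a random position raises the alarm probability of any detector by $\mathcal O(1/\sqrt n)$, and these increments add. Both directions of the theorem then follow from the variance of a sum, without relative entropy, Pinsker's inequality, or a product formula for any divergence. The same argument covers finite Markov chains whose initial and transition probabilities are bounded away from zero. For general dependent sizes with bounded ratios of conditional probabilities, we prove a lower bound on the average number of bits and show that it has no high-probability counterpart.

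**Keywords:** Covert Communication, Bit Insertion, Square Root Law, Hybrid Argument

## I. Introduction

Encryption hides what a message says, but an observer still learns that it was sent. Covert communication hides this fact too. The usual price is a square root law: $n$ opportunities to transmit allow only about $\sqrt n$ unnoticed changes. Such laws are known in steganography [2]–[4] and, following Bash, Goeckel, and Towsley [5], on noisy channels.

Soltani et al. [1] gave such a law for packet flows. Jack sends $n$ packets to Steve. On the way, Alice lengthens some of them, Willie inspects the sizes, and Bob takes Alice's bits off again. The main result of [1] (Theorem 1, extended to arbitrary supports in Theorem 2) concerns i.i.d. sizes with finite variance and at least two possible values. It says that Alice can covertly insert on the order of $\sqrt n$ bits, and no more.

The proof in [1] follows the method of [5], which regards total variation as awkward for product distributions and passes to relative entropy. Each packet is selected independently with a small probability. One estimates the divergence for a single packet, extends it to $n$ packets by the chain rule, and returns to error probabilities by Pinsker's inequality. The shortest variants we know use the $\chi^2$ or Hellinger divergence. They too rest on a formula for the divergence between two $n$-fold products.

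We avoid that step by adding up the effects of the *entries of the key*. The key is a list of $k=\Theta(\sqrt n)$ random addresses. Acting on one random address multiplies the distribution of the flow by an average of about $n$ independent terms of mean one. That average has standard deviation $\mathcal O(1/\sqrt n)$, so the $k$ addresses together give Willie an advantage of $\mathcal O(k/\sqrt n)$. This is the entire covertness proof.

Both ingredients are known. Changing one thing at a time is the hybrid argument of cryptography [6]. The estimate for one random coordinate is folklore. Its binary case appears in [7, Theorem 15], and the same computation bounds the total influence of a monotone Boolean function by $\sqrt n$ [8, Ch. 2]. Perkins [9] studies the related problem of detecting planted balls among random ones. Our contribution is to prove the square root law by combining the two ingredients, which we have not seen done before. The use of a key and flag bits, and the detector in the converse, come from [1].

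Section II gives the model. Section III proves the main theorem, and Section IV treats dependent sizes. Section V compares the proof with earlier ones. Sections VI and VII give an open question and the conclusion.

## II. System Model and Metrics

### A. System Model

We use the model of [1]. Jack's packets have sizes $X=(X_1,\dots,X_n)$, in bits, and everyone knows their joint probability mass function (pmf). Alice may append bits to payloads, and she may overwrite one header bit per packet, the *flag*. She and Bob share a secret key that is independent of $X$.

We write $Y$ for the sizes after insertion, so Alice inserts
$$n_c=\sum_{i=1}^n (Y_i-X_i)$$
bits. Willie knows her scheme and sees the sizes. He does not see the key, the payloads, or the flags. The three settings of [1] are as follows.

- **Assumption 1:** The sizes are i.i.d. with pmf $f$, supported on two or more consecutive integers.
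- **Assumption 2:** The sizes are i.i.d. with pmf $f$, whose support is any set of two or more sizes.
- **Assumption 3:** The sizes may be dependent.

In the first two settings, $f$ does not depend on $n$ and has mean $\mu$ and variance $\sigma^2<\infty$.

### B. Hypothesis Testing

Willie observes $X$ under hypothesis $H_0$ and $Y$ under hypothesis $H_1$, and the hypotheses are equally likely. A test is a function $\varphi$ with values in $[0,1]$, giving the probability that he declares $H_1$. His false alarm and missed detection probabilities are $\mathbb P_{FA}=\mathbb E\varphi(X)$ and $\mathbb P_{MD}=1-\mathbb E\varphi(Y)$. His error probability is therefore
$$\mathbb P_e=\frac{\mathbb P_{FA}+\mathbb P_{MD}}2=\frac12-\frac{\mathbb E\varphi(Y)-\mathbb E\varphi(X)}2. \tag{1}$$

### C. Covertness

Fix any $\epsilon\in(0,1/2)$. A scheme is *$\epsilon$-covert* if $\mathbb P_e\ge\frac12-\epsilon$ for every test. By (1), this means that $\mathbb E\varphi(Y)-\mathbb E\varphi(X)\le2\epsilon$ for every $\varphi$.

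## III. Assumptions 1 and 2: Packet Sizes Are I.I.D.

Assumption 1 is a special case of Assumption 2, and one proof serves for both.

**Theorem 1.** *Let the sizes be i.i.d. with pmf $f$ of finite variance, and let $a<b$ be two sizes of positive probability. Put*
$$k=\big\lfloor 2\epsilon\sqrt{f(b)\,n}\big\rfloor .$$
*For every $n$ there is an $\epsilon$-covert scheme, with a key of $k\lceil\log_2n\rceil$ bits, in which Bob recovers Alice's bits and Jack's payloads without error. With probability tending to one, it inserts at least $(b-a)f(a)k/2=\Theta(\sqrt n)$ bits.*

*Conversely, for every $\delta>0$ Willie has a test, not depending on Alice's scheme, such that $\mathbb P_e\le\delta$ for all large $n$ whenever $n_c/\sqrt n\to\infty$ in probability.*

*Proof. (Achievability)*

**Construction:** The key is a list $I_1,\dots,I_k$ of addresses drawn uniformly without replacement from $\{1,\dots,n\}$. If an addressed packet has size $a$, Alice appends her next $b-a$ bits and sets its flag to one. If it has another size, she sets its flag to zero. Bob removes the last $b-a$ bits from every addressed packet whose flag is one.

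Thus each addressed size passes through the map $\tau$ that sends $a$ to $b$ and fixes all other sizes.

**Analysis:** *(Covertness)* The pmf of $\tau(X_1)$ is $r(x)f(x)$, where $r(a)=0$, $r(b)=1+f(a)/f(b)$, and $r=1$ elsewhere. The variable $r(X_1)$ has mean one and variance
$$V=f(a)+\frac{f(a)^2}{f(b)}=\frac{f(a)\,(f(a)+f(b))}{f(b)}\le\frac1{f(b)} .$$

Fix a test $\varphi$. Pass from $X$ to $Y$ in $k$ steps, applying $\tau$ at address $I_j$ in step $j$. To bound the effect of step $j$, condition on $I_1,\dots,I_{j-1}$. Let $\psi$ be the test that first applies $\tau$ at these fixed addresses and then runs $\varphi$. Step $j$ changes the alarm probability from $\mathbb E\psi(X)$ to $\mathbb E\psi(X')$, where $X'$ is $X$ with $\tau$ applied at $I_j$ alone.

Applying $\tau$ at a fixed address $i$ multiplies the pmf of $X$ by $r(x_i)$. The address $I_j$ is uniform on the set $J$ of the $m=n-j+1$ unused addresses. Hence
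$$\mathbb E\psi(X')=\mathbb E[\psi(X)R],\qquad R=\frac1m\sum_{i\in J}r(X_i).$$
The average $R$ has mean one and variance $V/m$, and $|\psi-\frac12|\le\frac12$. By the Cauchy–Schwarz inequality,
$$\mathbb E\psi(X')-\mathbb E\psi(X)=\mathbb E\Big[\big(\psi(X)-\tfrac12\big)(R-1)\Big]\le\frac12\sqrt{\frac Vm}. \tag{2}$$

Since $k\le\sqrt n$, we have $m\ge n-\sqrt n+1\ge n/2$. Averaging (2) over the earlier addresses and adding the $k$ steps gives
$$\mathbb E\varphi(Y)-\mathbb E\varphi(X)\le k\sqrt{\frac V{2n}} . \tag{3}$$
By the choice of $k$, this is at most $2\epsilon$.

*(Number of bits)* The number of addressed packets of size $a$ is binomial with parameters $k$ and $f(a)$. By Chebyshev's inequality, it falls below $f(a)k/2$ with probability at most $4/(f(a)k)$, which tends to zero. Each such packet carries $b-a$ bits.

*(Converse)* Let $t=\sigma\sqrt{n/\delta}$ and $W=\sum_iX_i-n\mu$. Willie declares $H_1$ when the total size is at least $n\mu+t$. A false alarm requires $W\ge t$. A missed detection requires $W+n_c<t$, and so $W<-t$ or $n_c<2t$. By Chebyshev's inequality,
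$$2\mathbb P_e\le\mathbb P(|W|\ge t)+\mathbb P(n_c<2t)\le\delta+\mathbb P(n_c<2t).$$
The last term tends to zero when $n_c/\sqrt n\to\infty$ in probability. ∎

## IV. Assumption 3: Dependent Packet Sizes

The proof of the main theorem is complete. For dependent sizes, let $K_i$ be the number of values that $X_i$ can take given $X_1,\dots,X_{i-1}$, and put
$$c(n)=\sum_{i=1}^n\mathbb P(K_i\ge2).$$
Theorem 3 of [1] asserts that Alice can covertly insert on the order of $c(n)/\sqrt n$ bits *on average*. We prove this under an explicit condition on the conditional probabilities, which is not stated in [1].

**Theorem 2.** *Suppose that in each conditional pmf of $X_i$ given the earlier sizes, any two positive probabilities have ratio at most $\eta$. Then there is an $\epsilon$-covert scheme with error-free recovery for which*
$$\mathbb E[n_c]\ge\frac{2\epsilon\,c(n)}{1+\eta}\ge\frac{\epsilon\,c(n)}{\eta\sqrt n}.$$
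*It never enlarges a packet beyond the largest size allowed by its conditional pmf.*

*Proof.* **Construction:** The key is one coin that shows heads with probability $2\epsilon$. On tails, Alice does nothing. On heads, she appends one bit to every packet that is below its largest possible size given Jack's earlier sizes. She uses the flags to tell Bob which packets these are.

**Analysis:** *(Covertness)* We have $\mathbb E\varphi(Y)-\mathbb E\varphi(X)\le\mathbb P(Y\ne X)\le2\epsilon$.

*(Number of bits)* Suppose $K_i\ge2$ and the largest size has conditional probability $q$. Then $q\le\eta(1-q)$, so packet $i$ has room with conditional probability $1-q\ge1/(1+\eta)$. Summing over $i$ gives the first inequality. The second holds because $\eta\ge1$. ∎

If packets may grow without a cap, no condition is needed: on heads Alice lengthens every packet, and $\mathbb E[n_c]=2\epsilon n$. With a cap $S_{\max}$, some condition is necessary. Take independent sizes with $X_i=S_{\max}-1$ with probability $2^{-i}$, and $X_i=S_{\max}$ otherwise. Then $c(n)=n$, yet the whole flow has less than one bit of room on average.

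The scheme of Theorem 2 is usually silent when $\epsilon$ is small, and in this generality it has to be. Let the flow consist of independent pairs, each equal to $(a,b)$ or $(b,a)$ with probability $1/2$. Then $\eta=1$ and $c(n)=n/2$, but the total size is constant. By checking the total, Willie attains $\mathbb P_e=\frac12\mathbb P(n_c=0)$. So every $\epsilon$-covert scheme has $\mathbb P(n_c>0)\le2\epsilon$. In particular, the scheme given in [1] for Assumption 3, which inserts into this flow with probability tending to one, is not covert on it.

For Markov sizes with positive transitions, the proof of Theorem 1 does give a high-probability guarantee. Square root laws for Markov covers are already known in steganography [3], [4]. We include this case to show how little of the proof changes.

**Theorem 3.** *Let the sizes form a Markov chain on a fixed finite set containing $a<b$, with all initial and transition probabilities at least a constant $\gamma>0$. With $k=\lfloor\epsilon\gamma^2\sqrt n\rfloor$, the scheme of Theorem 1 is $\epsilon$-covert and inserts at least $(b-a)\gamma k/2$ bits with probability tending to one. The converse of Theorem 1 also holds.*

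*Proof. (Covertness)* Let $P$ be the pmf of $X$. Applying $\tau$ at address $i$ multiplies $P(x)$ by $1+g_i(x)$, where
$$g_i(x)=\mathbb 1\{x_i=b\}\,\frac{P(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_n)}{P(x)}-\mathbb 1\{x_i=a\}.$$
At most two factors of $P$ involve coordinate $i$. So $g_i$ depends only on $x_{i-1},x_i,x_{i+1}$, and $|g_i|\le\gamma^{-2}$.

The operation leaves the other coordinates unchanged, so $\mathbb E[g_i(X)h(X)]=0$ for every $h$ that does not depend on $x_i$. Thus $g_i(X)$ has mean zero and is uncorrelated with $g_l(X)$ when $|i-l|\ge2$. The multiplier $R=1+\frac1m\sum_{i\in J}g_i(X)$ therefore has mean one and variance at most $3\gamma^{-4}/m$. So (2) and (3) hold with $V=3\gamma^{-4}$, and the right side of (3) is at most $2\epsilon$.

*(Number of bits)* Given the key and all earlier sizes, each addressed packet has size $a$ with probability at least $\gamma$. The number of such packets therefore stochastically dominates a binomial variable with parameters $k$ and $\gamma$. Apply Chebyshev's inequality to that variable.

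*(Converse)* Realize each transition as a reset to $a$ with probability $\gamma$, regardless of the current state, and as a residual transition otherwise. For $i<l$, the event that a reset occurs in steps $i+1,\dots,l$ is independent of $X_i$. Given that event, $X_l$ is independent of $X_i$. Hence
$$|\mathrm{Cov}(X_i,X_l)|\le\Delta^2(1-\gamma)^{l-i},$$
where $\Delta$ is the largest size minus the smallest. The total size thus has variance at most $2n\Delta^2/\gamma$. The earlier converse applies with $\sigma^2$ replaced by $2\Delta^2/\gamma$ and $n\mu$ replaced by the expected total. ∎

## V. Discussion

### A. Comparison with Earlier Proofs

The computation in [1] needs repair as printed. Its Eq. (10) drops a factor smaller than one from a negative quantity. Its Eq. (12) uses $\ln(\xi+\xi p)\le\xi p$, which fails for $\xi>1$ and small $p$.

We therefore compare with the shortest correct versions of the standard method that we know. Select each packet independently with probability $p=\Theta(1/\sqrt n)$, so that one packet has $\chi^2$-divergence $p^2V$. There are then two ways to finish.

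- Bound the relative entropy by $\chi^2$, apply the chain rule, and use Pinsker's inequality. The bound by $\chi^2$ is still the tool used in recent work such as [10].
- Use the product formula to get the divergence $(1+p^2V)^n-1$ for the flow, estimate this power, and pass to total variation by Cauchy–Schwarz. The Hellinger version has the same steps.

Our proof keeps only the variance $V$ and the Cauchy–Schwarz step. The likelihood ratio in (2) is an average, so no product has to be estimated, and no logarithm or exponential enters the analysis. The key also has a fixed length.

The difference is clearest in Theorem 3. Independent selection turns a Markov flow into a hidden Markov flow, and the product formulas no longer apply. Inequality (2) needs only a variance bound, so it carries over unchanged.

### B. Other Insertion Maps

Inequality (3) holds for $k\le\sqrt n$ and any map $\tau$ of the support into itself. Here $r$ is again the ratio of the pmf of $\tau(X_1)$ to $f$, and $V=\mathrm{Var}\,r(X_1)$.

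This also recovers the explicit constant of [1]. There, for an even number $K$ of consecutive sizes, the lower half of the support is shifted up by $K/2$. Let $L$ be the mass of the lower half, and let $\xi\ge1$ bound the ratios $f(x-K/2)/f(x)$ on the upper half. Then $V\le L+\xi L\le2\xi$, so (3) permits $k=\lfloor2\epsilon\sqrt{n/\xi}\rfloor$. With probability tending to one, Alice inserts $(1-o(1))KL\epsilon\sqrt{n/\xi}$ bits. This exceeds the guarantee $KL\epsilon\sqrt n/(4\xi)$ stated in [1].

### C. Visible Flag Bits

A separate calculation in [1] treats a warden who also sees the flags, when Jack's flags are independent fair bits, independent of the i.i.d. sizes. This case too follows from (3).

Regard the pair (size, flag) as one symbol. At an addressed packet, Alice maps $(a,y)$ to $(b,1)$, and maps $(x,y)$ to $(x,0)$ for $x\ne a$. The ratio $r$ takes only the values $0$, $2$, and $2f(a)/f(b)$. Since $\mathbb E[r]=1$, we get $V\le\mathbb E[r^2]\le\max r\le2/f(b)$. The right side of (3) is still at most $2\epsilon$ for the $k$ of Theorem 1.

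## VI. Future Work

The paired flow in Section IV is a time-inhomogeneous Markov chain with some forbidden transitions, so the positivity assumption in Theorem 3 cannot simply be dropped. It would be useful to know which patterns of forbidden transitions still allow $\Theta(\sqrt n)$ covert bits with high probability.

## VII. Conclusion

For i.i.d. packet sizes with finite variance and at least two possible values, both halves of the square root law come from one fact: an average of $n$ independent terms fluctuates on the scale $1/\sqrt n$. Applied to the likelihood ratio of a single insertion, it lets Alice make on the order of $\sqrt n$ insertions. Applied to the sizes themselves, it lets Willie detect any larger order.
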